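# ADAPTIVE LINEAR QUADRATIC CONTROL: HOW MUCH OPTIMISM DOES "BET ON THE BEST" NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimistic adaptive controller gives up an amount $\mu_t$ of data fit in exchange for a model with a lower optimal cost. We study how fast $\mu_t$ must grow if the optimal average cost is to be attained for every true system in every compact set of stabilizable models. The system has $n$ observed states, $m$ inputs, standard Gaussian noise and a quadratic cost. Each estimate is held for a fixed, sufficiently large number of steps, and $\mu_t=o(t)$.

For the "Bet On the Best" rule with $m<n$, the threshold is $nm\log t$. With a larger constant the rule is almost surely optimal. With a smaller one, a generic system admits a model set on which, with positive probability, the rule rejects the truth forever and is strictly suboptimal. For cost-biased least squares with $m\le n$ and $\mu_t\sim\gamma\log t$, the worst-case excess average cost is exactly $nm/\gamma$.

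**Key words.** Adaptive control; optimism; cost-biased estimation; least squares; long-term average cost.

## 1. Introduction: the amount of optimism required by the "ideal" control objective

An adaptive controller meets the *ideal objective* if its long-term average cost equals that of an optimal controller designed for the true system. Certainty equivalence can miss this objective. A false model may predict the data perfectly while its own optimal controller is in the loop, and is then never corrected. We call such a model *self-confirming*.

The optimal cost of a self-confirming model is at least that of the true system. This suggests favoring models with a low optimal cost, which has been done in two ways. The cost-biased estimator of Kumar and Becker (1982) adds $\mu_t$ times the optimal cost to the identification criterion. The "Bet On the Best" (BOB) rule of Bittanti and Campi (2006) retains the models whose fit is within $\mu_t$ of the best fit, and selects the cheapest. BOB underlies the optimistic regret bounds of Abbasi-Yadkori and Szepesvári (2011) and much later work, including Cohen et al. (2019), Abeille and Lazaric (2020) and Bartos et al. (2026).

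Both methods depend on the choice of $\mu_t$, and the known sufficient conditions are far apart. For finitely many models a slowly diverging bias is enough, Kumar and Becker (1982), Kumar (1983). Campi and Kumar (1998) treat compact sets through the Bayesian embedding of least squares, which leaves out a Lebesgue null set of true parameters. To cover every true parameter of a scalar system, Bittanti and Campi (2006) take $\mu_t$ of order $\log^s t$ with $1<s<2$. The usual multivariable confidence ellipsoids have squared radius $n\log\det V_t$ or more, where $V_t$ is the regularized information matrix. This is asymptotically at least $n^2\log t$.

It is known that least squares can misbehave on adaptively designed experiments, see Lai and Wei (1982), Nassiri-Toussi and Ren (1994) and Lattimore (2023). These results do not say whether an optimistic controller would generate such an experiment, or whether its cost would suffer. For linear bandits, the need for valid confidence sets has recently been questioned by Ben Yahmed et al. (2026).

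**Objective of this paper**

We find the critical size of $\mu_t$ for fully observed linear quadratic Gaussian control on compact model sets, with $\mu_t=o(t)$ and a sufficiently long fixed hold on the estimates. It is governed by $nm$, the number of entries of the feedback gain.

- Under bounded adaptive gains that keep the state energy of order $t$, the true system fits the data to within $(nm+o(1))\log t$ of the best fit. For $m\le n$ the constant cannot be lowered.
- BOB always meets the ideal objective if $\liminf\mu_t/\log t>nm$. For $m<n$ it can fail whenever $\limsup\mu_t/\log t<nm$. For single-input systems of order $n\ge2$, the threshold is thus $n\log t$.
- For $m\le n$, cost-biased least squares with $\mu_t\sim\gamma\log t$ has worst-case excess cost $nm/\gamma$. Hence no bias of order $\log t$, or smaller, guarantees optimality.

To our knowledge, these are the first matching necessary and sufficient growth rates for either method. The failures occur because the closed loop generates, by itself, a matrix version of the inconsistent design of Lai and Wei (1982).

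**Structure of the paper**

Section 2 gives the setting and Section 3 the results. Sufficiency is proved in Section 4 and necessity in Section 5. Two technical proofs are in the appendices.

## 2. The adaptive control setting

Consider the system

$$x_{t+1}=A^\circ x_t+B^\circ u_t+w_{t+1},\qquad x_1=0,\tag{1}$$

where $x_t\in\mathbb R^n$ is observed, $u_t\in\mathbb R^m$, and the $w_t$ are i.i.d. $N(0,I)$. The parameter $\theta^\circ=[A^\circ\ B^\circ]$ lies in a known *model set* $\Theta$. By this we always mean a compact set of stabilizable pairs. For given $Q,R\succ0$, the average cost is

$$\mathcal J_T=\frac1T\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t).$$

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The letters $c,C$ denote positive constants that may change from line to line.

For $\theta=[A\ B]$, let $P(\theta)$ be the stabilizing solution of the Riccati equation and $K(\theta)$ the optimal gain. Put $L(\theta)=A+BK(\theta)$ and $J^*_\theta=\operatorname{tr}P(\theta)$. These are continuous in $\theta$. With $J^\circ=J^*_{\theta^\circ}$ and $K^\circ=K(\theta^\circ)$, the ideal objective is $\mathcal J_T\to J^\circ$ a.s.

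For a gain $K$, put $\Phi_K=\begin{bmatrix}I\\K\end{bmatrix}$ and $L_K=A^\circ+B^\circ K$. If $L_K$ is stable, define

$$P_K=Q+K^\top RK+L_K^\top P_KL_K,\qquad \Sigma_K=I+L_K\Sigma_KL_K^\top .$$

The cost of $K$ on the true system is $J(K)=\operatorname{tr}P_K$. It exceeds $J^\circ$ unless $K=K^\circ$.

With $\phi_k=[x_k^\top\ u_k^\top]^\top$, set

$$S_t(\theta)=\sum_{k<t}|x_{k+1}-\theta\phi_k|^2,\qquad \|\Delta\|_t^2=\sum_{k<t}|\Delta\phi_k|^2 .$$

If $\hat\theta_t$ minimizes $S_t$ over all matrices, then $S_t(\theta)=S_t(\hat\theta_t)+\|\theta-\hat\theta_t\|_t^2$. The *misfit of the truth* is

$$\Lambda_t=\|\theta^\circ-\hat\theta_t\|_t^2 .$$

Fix a deterministic sequence $\mu_t>0$. The unfalsified set is

$$U_t=\{\theta\in\Theta:\ \|\theta-\hat\theta_t\|_t^2\le\mu_t\}.$$

**Adaptive control methods**

Fix a hold $\ell\ge1$. At the update times $t=1,\ell+1,2\ell+1,\dots$, choose $\theta_t$ by one of two rules.

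- **BOB:** minimize $J^*_\theta$ over $U_t$. If $U_t$ is empty, minimize $S_t$ over $\Theta$.
- **CB (cost-biased least squares):** minimize $S_t(\theta)+\mu_tJ^*_\theta$ over $\Theta$.

At other times set $\theta_t=\theta_{t-1}$. Apply $u_t=K_tx_t$, where $K_t=K(\theta_t)$. Ties are resolved in any measurable way. □

At update times both rules satisfy

$$S_t(\theta_t)\le\min_\Theta S_t+C\mu_t.\tag{2}$$

The hold is *admissible* if $\ell\ge2$ and $\max_\Theta\|L(\theta)^\ell\|_{\rm op}<1$. By compactness, every large $\ell$ is admissible.

## 3. The critical amount of optimism

A single self-confirming model gains no evidence against the truth while its controller is in use. A continuum of such models can gain evidence, as the following example indicates.

EXAMPLE 1. Let $n=m=1$ and $R=1$. For a stabilizing gain $k$ with $L_k\ne0$, put

$$b(k)=-\frac{k}{P_kL_k},\qquad a(k)=L_k-b(k)k .$$

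The model $[a(k)\ b(k)]$ has optimal gain $k$, and under that gain it has the true closed loop. So the whole curve is self-confirming.

Suppose that $\theta_t$ is the best fitting point of a compact arc of this curve, and that its gain is applied. Then $\theta_t\phi_t=\theta^\circ\phi_t$, and so

$$S_{t+1}(\theta^\circ)-S_{t+1}(\theta_{t+1})\ge S_{t+1}(\theta^\circ)-S_{t+1}(\theta_t)=S_t(\theta^\circ)-S_t(\theta_t).$$

The lead of the arc over the truth never decreases. □

Heuristically, refitting one parameter to one new observation improves the fit by about $1/t$. In the example these improvements are never lost, so they should add up to $\log t$. In general there is a self-confirming model for each gain, which suggests $nm\log t$. The theorems below confirm this count.

### 3.1. Mathematical formalization of the threshold

THEOREM 1. *Consider the BOB rule.*

*a) Suppose that $\mu_t=o(t)$ and $\liminf\mu_t/\log t>nm$. For every model set $\Theta$, every $\theta^\circ\in\Theta$ and every admissible hold, almost surely $\theta^\circ\in U_t$ for all large $t$, and $\mathcal J_T\to J^\circ$.*

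*b) Suppose that $m<n$ and $\limsup\mu_t/\log t<nm$. Let $(A^\circ,B^\circ)$ be any controllable pair with $A^\circ$ invertible and $\operatorname{rank}B^\circ=m$. There is a model set with $\theta^\circ$ in its interior such that, for every hold, with positive probability*

$$\theta^\circ\notin U_t\ \text{ for all }t\ge3\qquad\text{and}\qquad\lim_{T\to\infty}\mathcal J_T>J^\circ .$$

THEOREM 2. *Consider the CB rule, with $\mu_t=o(t)$ and $\mu_t/\log t\to\gamma\in[0,\infty]$. Read $nm/0=\infty$ and $nm/\infty=0$.*

*a) For every model set $\Theta$, every $\theta^\circ\in\Theta$ and every admissible hold,*

$$J^\circ\le\liminf\mathcal J_T\le\limsup\mathcal J_T\le J^\circ+nm/\gamma\quad a.s.$$

*b) Suppose that $m\le n$ and $0<\delta<nm/\gamma$. Let $(A^\circ,B^\circ)$ be any stabilizable pair with $A^\circ$ invertible. There is a model set with $\theta^\circ$ in its interior such that, for every hold, $\lim\mathcal J_T>J^\circ+\delta$ with positive probability.*

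### 3.2. Discussion

Bittanti and Campi (2006) derive optimality from two conditions: i) the cost paid agrees on average with the cost promised, and ii) the truth is eventually unfalsified. For $m<n$, Theorem 1 shows that condition ii) and optimality have the same critical constant over the class of all model sets. Condition i) holds on both sides of the threshold (Lemma 2).

The model sets in parts b) are built around $\theta^\circ$, so there is no conflict with results valid for almost every parameter. Deleting a null set of parameters does not, however, restore a uniform guarantee.

COROLLARY 1. *In the situation of Theorem 1b) or 2b), fix the hold. There are $p,\delta'>0$ such that, for every large $T$, the inequality*

$$\mathbb P_\theta\{\mathcal J_T\ge J^*_\theta+\delta'\}\ge p$$

*holds for all true parameters $\theta$ in a nonempty open subset of $\Theta$, which may depend on $T$.*

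*Proof.* For suitable $p,\delta'$ and all large $T$, the inequality holds at $\theta^\circ$ with $2p$ and $2\delta'$. The density of $(x_2,\dots,x_T)$ is pointwise continuous in the true parameter. By Scheffé's lemma its law is continuous in total variation. Since $J^*_\theta$ is continuous, the claim follows. □

Thus the regret is linear in $T$, with probability bounded below, on a set of parameters of positive measure.

We do not determine the BOB threshold when $m\ge n$. In particular, for scalar systems Theorem 2 is sharp, while Theorem 1 gives only sufficiency. Special model sets may also need less optimism than the worst case.

## 4. Above the threshold

Constants in this section and in Appendix A may depend on the sample path.

The first lemma uses the method of mixtures, see Robbins (1970). Part a) is the classical order of magnitude of Lai and Wei (1982). Part b) comes from mixing over the feedback gain as well as over the parameter error.

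LEMMA 1. *Let $u_t=K_tx_t$ for any bounded adapted sequence $K_t$, and let $E_t=\sum_{k<t}|x_k|^2$. Almost surely:*

*a) $\Lambda_t=O(\log(e+E_t))$;*

*b) if $E_t=O(t)$, then $\Lambda_t\le nm\log t+O(\log\log t)$.*

*Proof.* For fixed $\Delta$, the process $\exp\{\frac12[S_t(\theta^\circ)-S_t(\theta^\circ+\Delta)]\}$ is a positive martingale of mean one. Its integral against a probability measure $\pi(d\Delta)$ is therefore a.s. bounded. With $\hat\Delta=\hat\theta_t-\theta^\circ$, the exponent equals $\frac12(\Lambda_t-\|\Delta-\hat\Delta\|_t^2)$. Hence, for all $t$ and all $b>0$,

$$\Lambda_t\le C+b-2\log\pi\{\|\Delta-\hat\Delta\|_t^2\le b\}.\tag{3}$$

The range of $\sum_{k<t}\phi_k\phi_k^\top$ is eventually constant, and from then on the matrix is bounded below on its range. Choose the minimizer $\hat\theta_t$ so that the rows of $\hat\Delta$ lie in this range. Then $|\hat\Delta|^2\le C\Lambda_t$ for large $t$.

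a) Let $\pi$ have density proportional to $(1+|\Delta|)^{-q}$, with $q$ large enough for integrability. Apply (3) to the ball $|\Delta-\hat\Delta|\le(1+E_t)^{-1/2}$. This gives $\Lambda_t\le C\log(e+E_t)+q\log(1+\Lambda_t)$, which proves a).

b) Let $X=\sum_{k<t}x_kx_k^\top$. The martingale strong law gives $\sum_{k<t}w_{k+1}\phi_k^\top=o(t)$. By (1), it follows that $ctI\preceq X\preceq CtI$ for large $t$. Regress the input on the state:

$$\bar K=\Big(\sum_{k<t}u_kx_k^\top\Big)X^{-1},\qquad \Xi=I+\sum_{k<t}(u_k-\bar Kx_k)(u_k-\bar Kx_k)^\top .$$

Then $|\bar K|\le C$ and $\Xi\preceq CtI$. Write a generic matrix as $\Delta=[F-G\bar K\ \ G]$. By orthogonality,

$$\|\Delta\|_t^2=\operatorname{tr}FXF^\top+\operatorname{tr}G(\Xi-I)G^\top .$$

In particular, the coordinates of $\hat\Delta$ satisfy $t|\hat F|^2+|\hat G\Xi^{1/2}|^2\le C\Lambda_t$.

Let $\pi$ be the law of

$$\Delta=[\,2^{-j/2}F_0-GK\ \ \ G\,].$$

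Here $j\ge1$ has probability proportional to $j^{-2}$. Independently, $(F_0,G,K)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}\times\mathbb R^{m\times n}$ has density proportional to $(1+|F_0|+|G|+|K|)^{-q}$, with $q$ large. The $F$-coordinate of this $\Delta$ is $2^{-j/2}F_0+G(\bar K-K)$.

Take $j$ with $2^{j-1}\le t<2^j$, and consider the triples satisfying

$$|(G-\hat G)\Xi^{1/2}|\le1,\qquad|\Xi^{-1/2}(K-\bar K)|\le t^{-1/2},\qquad\big|F_0-2^{j/2}\big(\hat F-G(\bar K-K)\big)\big|\le1 .$$

For these triples, $\|\Delta-\hat\Delta\|_t^2\le C$. Since $|G(\bar K-K)|\le|G\Xi^{1/2}|t^{-1/2}$, we also have $|F_0|+|G|+|K|\le C(1+\Lambda_t)^{1/2}$. The Lebesgue measure of the set is

$$c\,(\det\Xi)^{-n/2}\cdot(\det\Xi)^{n/2}\,t^{-nm/2}=c\,t^{-nm/2}.$$

Thus (3) gives $\Lambda_t\le C+nm\log t+4\log j+q\log(1+\Lambda_t)$. Together with a), this proves b). □

The two determinants cancel, so the bound does not depend on how much the controller excites the system.

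The next lemma is condition i) of Bittanti and Campi (2006), for multivariable systems and for the whole range $\mu_t=o(t)$. Its proof is in Appendix A.

LEMMA 2. *Use either rule, with an admissible hold and $\mu_t=o(t)$. Almost surely $E_t=O(t)$, and*

$$\mathcal J_T-\frac1T\sum_{t\le T}J^*_{\theta_t}\to0,\qquad\liminf\frac1T\sum_{t\le T}J^*_{\theta_t}\ge J^\circ .$$

PROOF OF THEOREMS 1a) AND 2a). Lemmas 1 and 2 give $\Lambda_t\le(nm+o(1))\log t$.

For BOB, this implies $\theta^\circ\in U_t$ for large $t$. Hence $J^*_{\theta_t}\le J^\circ$ for large $t$.

For CB, compare $\theta_t$ with $\theta^\circ$ at an update time:

$$\mu_t(J^*_{\theta_t}-J^\circ)\le S_t(\theta^\circ)-S_t(\theta_t)\le\Lambda_t .$$

Hence $\limsup J^*_{\theta_t}\le J^\circ+nm/\gamma$. In both cases Lemma 2 completes the proof. □

## 5. Below the threshold

### 5.1. Construction of the model set

For a stabilizing gain $K$, define

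$$N_K=P_KL_K,\qquad\Gamma_K=RK+B^{\circ\top}N_K .$$

Let $\mathcal K$ be the open set of stabilizing gains for which $L_K$ is invertible and $\Gamma_K$ has rank $m$. Since $\Gamma_{K^\circ}=0$, every gain in $\mathcal K$ is strictly suboptimal.

Fix $K_0\in\mathcal K$. For $s=(K,z)\in\mathbb R^{m\times n}\times\mathbb R$ near $s_0=(K_0,0)$, define successively

$$L'=L_K+zN_K,\qquad P'=Q+K^\top RK+L'^\top P'L',$$

$$B'=-(L'^\top P')^{-1}K^\top R,\qquad\theta(s)=[\,L'-B'K\ \ \ B'\,].$$

The map $s\mapsto\theta(s)$ is smooth. The matrix $L'$ is stable, and $RK+B'^\top P'L'=0$. Therefore $P'$ is the stabilizing Riccati solution for $\theta(s)$, and its optimal gain is $K$.

With $G(s)=B'-B^\circ$, every gain $K'$ satisfies

$$(\theta(s)-\theta^\circ)\Phi_{K'}=zN_K+G(s)(K'-K).\tag{4}$$

So the models with $z=0$ are self-confirming. For them,

$$G_K:=G(K,0)=-(N_K^\top)^{-1}\Gamma_K^\top\tag{5}$$

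has rank $m$.

Differentiate the equation for $P'$ and use $K^\top R=-L'^\top P'B'$. The derivative of $J^*_{\theta(s)}$ at $(K,0)$ in the direction $(Y,\zeta)$ is then

$$2\langle N_K\Sigma_K,\ \zeta N_K-G_KY\rangle.\tag{6}$$

For small $r>0$ we take

$$\Theta_r=\mathcal B\cup\mathcal M,\qquad\mathcal B=\{\theta:|\theta-\theta^\circ|\le r\},\qquad\mathcal M=\{\theta(s):|s-s_0|\le r\}.$$

For the CB rule we keep only the points of $\mathcal M$ with $z=0$.

The coordinate $z$ is needed for BOB because that rule moves its estimate to the edge of $U_t$. If this move changed the gain, it would probe the system and could expose the false models. By (6), changing $z$ lowers the promised cost at the least expense in fit, and it leaves the gain unchanged.

Finally, let $\alpha(K)\in[0,\pi/2]$ be the angle in $\mathbb R^{n\times n}$ between $N_K\Sigma_K^{1/2}$ and the $nm$-dimensional subspace

$$\mathcal T_K=\{G_KY:\ Y\in\mathbb R^{m\times n}\}.$$

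If $m<n$, this angle is positive, because $N_K$ has rank $n$.

### 5.2. Permanent rejection of the true system

The negative results rest on the following lemma, proved in Appendix B.

LEMMA 3. *Let $K_0\in\mathcal K$ and $\bar\gamma=\limsup\mu_t/\log t$. Assume one of the following.*

- *The rule is BOB, $m<n$, and $\bar\gamma<\kappa'<\kappa:=nm-\cot^2\alpha(K_0)$.*
- *The rule is CB, and $\bar\gamma\,(J(K_0)-J^\circ)<\kappa'<\kappa:=nm$.*

*Then, for all sufficiently small $r$ and for every hold, the following occur together with positive probability when $\Theta=\Theta_r$:*

*i) $S_t(\theta^\circ)-\min_\Theta S_t\ge\kappa'\log t$ for all $t\ge3$, and for BOB also $\theta^\circ\notin U_t$ for all $t\ge3$;*

*ii) $K_t$ converges to a gain $K_\infty$ with $|K_\infty-K_0|\le r$, and $\mathcal J_T\to J(K_\infty)$.*

PROOF OF THEOREM 1b). By Lemma 3, it suffices to find gains in $\mathcal K$ with $\cos\alpha$ arbitrarily small.

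By the canonical form of Brunovský (1970), a controllable pair with $\operatorname{rank}B^\circ=m$ admits a gain $K_*$ such that $L_{K_*}$ is nilpotent with $m$ Jordan blocks. Its kernel has dimension $m$.

On this kernel $\Gamma_{K_*}$ equals $RK_*$. It is injective there, because $B^\circ K_*x=-A^\circ x$ and $A^\circ$ is invertible. So $\Gamma_{K_*}$ maps $\ker L_{K_*}$ onto $\mathbb R^m$. It follows that $\Gamma_{K_*}$ has rank $m$ and that

$$\operatorname{range}\Gamma_{K_*}^\top\cap\operatorname{range}N_{K_*}^\top=\{0\},\tag{7}$$

since the second range is $(\ker L_{K_*})^\perp$.

The polynomial $\det L_K$ is nonzero at $K=0$. Hence there is a sequence $K^j\in\mathcal K$ converging to $K_*$. Let $g_j$ be any unit vectors in the ranges of $G_{K^j}$. By (5), $N_{K^j}^\top g_j=\Gamma_{K^j}^\top y_j$ for some $y_j$, and the $y_j$ are bounded because $\Gamma_{K_*}$ has full rank. By (7), $N_{K^j}^\top g_j\to0$.

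Thus the projection of $N_{K^j}\Sigma_{K^j}^{1/2}$ on $\mathcal T_{K^j}$ tends to zero. The matrix itself has a nonzero limit, since $N_{K_*}$ has rank $n-m\ge1$. Therefore $\cos\alpha(K^j)\to0$. □

PROOF OF THEOREM 2b). Let $\mathcal S$ be the connected component of the stabilizing gains that contains $K^\circ$.

The functions $\det L_K$ and $\det\Gamma_K\Gamma_K^\top$ are analytic on $\mathcal S$. The first is a nonzero polynomial. The second is not identically zero, because $m\le n$ and

$$\Gamma_{K^\circ+D}=(R+B^{\circ\top}P(\theta^\circ)B^\circ)D+O(|D|^2).$$

Hence $\mathcal K\cap\mathcal S$ is dense in $\mathcal S$.

The function $J$ is continuous on $\mathcal S$. Since $Q,R\succ0$, it tends to infinity at the boundary of $\mathcal S$ and as $|K|\to\infty$. It therefore takes every value in $[J^\circ,\infty)$. Choose $K_0\in\mathcal K$ with $\delta<J(K_0)-J^\circ<nm/\gamma$, and apply Lemma 3 with $r$ small. □

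In the CB case, $\kappa'$ may be arbitrarily close to $nm$. Lemma 3i) then shows that the constant in Lemma 1b) is sharp for $m\le n$.

The failure of BOB is not an effect of the convention for empty $U_t$. If $\mu_t\sim\gamma\log t$ with $0<\gamma<nm$, choose $K_0$ and $\kappa'$ so that $\kappa'>\max(\gamma,nm-\gamma)$. By Lemmas 1b) and 3i), $U_t$ is then nonempty for all large $t$, almost surely on the event of failure.

## Appendix A. Proof of Lemma 2

Put $\Delta_t=\theta_t-\theta^\circ$ and $\Phi_t=\Phi_{K_t}$. By (2), at update times

$$\|\Delta_t\|_t^2\le C(\Lambda_t+\mu_t).\tag{8}$$

**Stability.** As in Bittanti and Campi (2006), we set aside a bounded number of exceptional instants.

Fix a small $\epsilon>0$, and let $\mathcal E=T+\sum_{t\le T}|x_t|^2$. By (8) and Lemma 1a), for large $T$,

$$\sum_{k\le t-\ell}|\Delta_t\phi_k|^2\le\epsilon\mathcal E\qquad\text{for all }t\le T.$$

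Define

$$H_t=\epsilon\mathcal EI+\sum_{k<t,\ k\equiv t\ (\mathrm{mod}\ \ell)}\phi_k\phi_k^\top,\qquad h_t=\phi_t^\top H_t^{-1}\phi_t .$$

Since $\Delta_t$ is bounded, $|\Delta_t\phi_t|^2\le C\epsilon\mathcal Eh_t$. Telescoping determinants in each residue class gives

$$\sum_{t\le T}\log(1+h_t)\le\ell(n+m)\log(1+C/\epsilon).$$

Call $t$ exceptional if $h_t>\epsilon^{-1/2}$. For small $\epsilon$ there are at most $3\ell(n+m)$ such instants. Since $h\le(1+h)\log(1+h)$, the sum of $|\Delta_t\phi_t|^2$ over the other instants is at most $C\sqrt\epsilon\log(1/\epsilon)\mathcal E$.

At exceptional instants write $x_{t+1}=L_{K_t}x_t+w_{t+1}$. At the others write

$$x_{t+1}=L(\theta_t)x_t-\Delta_t\phi_t+w_{t+1}.$$

Every complete hold interval without an exceptional instant is a uniform contraction. So transition matrices over $j$ steps are bounded by $C\rho^j$, with $C$ and $\rho<1$ independent of $\epsilon$ and $T$. Consequently $|x_t|\le\xi_t+\xi_t'$ for $t\le T$, where

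$$\xi_t=C\sum_{k\le t}\rho^{t-k}|w_k|,\qquad\sum_{t\le T}\xi_t'^2\le C\sqrt\epsilon\log(1/\epsilon)\,\mathcal E .$$

The strong law gives $\sum_{t\le T}\xi_t^4=O(T)$. Taking $\epsilon$ small yields $\mathcal E=O(T)$. Letting $\epsilon\to0$ and using the Schwarz inequality yields

$$|x_T|^2=o(T),\qquad\sum_{t\le T}a_t|x_t|^2=o(T)\tag{9}$$

for every bounded sequence $a_t\ge0$ with $\sum_{t\le T}a_t=o(T)$.

**Closed-loop identification.** Fix $\Delta\in\Theta-\theta^\circ$. At the second instant $k$ of a hold interval, $\Phi_k$ is known at time $k-1$, and $x_k$ is conditionally Gaussian with covariance $I$. Hence $|\Delta\phi_k|\ge c|\Delta\Phi_k|$ with conditional probability at least $1/2$. The strong law for bounded martingale differences gives

$$\sum_{k<t}\min(1,|\Delta\phi_k|)\ge c\sum_{k<t}|\Delta\Phi_k|-o(t).$$

After division by $t$, both sums are Lipschitz in $\Delta$, uniformly in $t$. Using a countable dense set, the inequality therefore holds uniformly in $\Delta$.

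At update times, take $\Delta=\Delta_t$. The left side is at most $\sqrt t\,\|\Delta_t\|_t$, which is $o(t)$ by (8). All summands are bounded, so

$$\sum_{k<t}|\Delta_{t+j}\Phi_k|=o(t),\qquad j=-1,0,1 .$$

Partition the set of gains into finitely many cells of diameter at most $\eta$. Suppose that $t\le T$ and that the cell of $K_t$ was visited at least $\eta'T$ times before $t$. Averaging over those visits gives $|\Delta_{t+j}\Phi_t|\le C\eta+o(1)$ as $T\to\infty$. Each cell accounts for at most $\eta'T+1$ other instants. Letting $T\to\infty$, then $\eta'\to0$, then $\eta\to0$, we obtain

$$\sum_{2\le t\le T}|\Delta_{t+j}\Phi_t|=o(T),\qquad j=-1,0,1.\tag{10}$$

Suppose that two models $\theta,\theta'$ both have the true closed loop under both gains $K(\theta)$ and $K(\theta')$. Then $K(\theta)$ has cost matrix $P(\theta)$ on $\theta'$, so $P(\theta')\preceq P(\theta)$. By symmetry the two matrices are equal. Also $J^*_\theta=J(K(\theta))\ge J^\circ$. Compactness and (10) now give

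$$\sum_{t\le T}|P(\theta_{t+1})-P(\theta_t)|=o(T),\qquad\sum_{t\le T}(J^\circ-J^*_{\theta_t})^+=o(T).\tag{11}$$

**The cost.** Insert $x_{t+1}=(L(\theta_t)-\Delta_t\Phi_t)x_t+w_{t+1}$ in the Riccati equation of $\theta_t$. The cost at time $t$ equals

$$J^*_{\theta_t}+x_t^\top P(\theta_t)x_t-x_{t+1}^\top P(\theta_t)x_{t+1}+O(|\Delta_t\Phi_t||x_t|^2)$$

plus a martingale difference with conditional variance at most $C(1+|x_t|^2)$. Sum over $t\le T$. By (9)–(11) and the martingale strong law, everything except $\sum J^*_{\theta_t}$ is $o(T)$. The last claim of the lemma follows from (11). □

## Appendix B. Proof of Lemma 3

Write $\theta_0=\theta(s_0)$, and let $G,N,\Sigma,\mathcal T,\alpha$ denote the values at $K_0$. The radius $r$ is fixed first. How small it must be depends only on $\theta^\circ,Q,R,K_0,\bar\gamma,\kappa'$. A large integer $M$ is chosen last. Constants are deterministic and independent of $M$.

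For small $r$, the matrices $\theta^\circ\Phi_K$ and $\theta_0\Phi_K$ with $|K-K_0|\le r$ are close to $L_{K_0}$. They are therefore uniform contractions in a common norm.

**Step 1: an initial event of positive probability.**

Let $e_{k+1}=x_{k+1}-\theta_0\phi_k$. Choose a unit vector $v_0$ with $G(K_0-K^\circ)v_0\ne0$, and an orthonormal basis $v_1,\dots,v_n$. Put

$$p=\ell\lceil\log^2M\rceil,\qquad t_0=1+(n+1)p .$$

Require that $e_{2+ip}$ be within $M^{-1/2}$ of $\sqrt M\,v_i$ for $i=0,\dots,n$, and that $|e_k|\le M^{-1/2}$ for all other $2\le k\le t_0$. Each $e_k$ has a positive conditional density, so this event has positive probability.

Since $\phi_1=0$, the functions $S_1$ and $S_2$ are constant. So $\theta_2$ minimizes $J^*$ on $\Theta_r$ and lies in $\mathcal B$. By (4), every $\theta\in\mathcal B$ satisfies

$$|(\theta-\theta_0)\phi_2|^2=|(G(K_0-K^\circ)+O(r))x_2|^2\ge cM .$$

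We show by induction that all updates in $[3,t_0]$ select a model in $\mathcal M$. As long as they do, the state decays exponentially between the pulses, apart from a bounded initial factor. It is $O(M^{-1/2})$ just before each pulse, and $\sum|\phi_k|=O(\sqrt M)$. Hence $\sum_{k<t}e_{k+1}\phi_k^\top=O(1)$. For $\theta\in\mathcal B$ and $t\ge3$, it follows that

$$S_t(\theta)-S_t(\theta_0)=\|\theta-\theta_0\|_t^2+O(1)\ge c_0M,\tag{12}$$

where $c_0>0$ does not depend on $r$ or $\ell$. By (2), the next update is again in $\mathcal M$. This completes the induction and proves i) up to time $t_0$. Moreover,

$$|x_{t_0}|\le1,\qquad\sum_{k<t_0}|\phi_k|^2\le CM,\qquad\Big|\sum_{k<t_0}e_{k+1}\phi_k^\top\Big|\le C.\tag{13}$$

We now condition on such an initial history, and shift the clock so that the update time $t_0$ is called $M$. Since $t_0\le M$, the shifted sequence satisfies $\mu_t\le\gamma'\log t+C$, where $\gamma'>\bar\gamma$ is fixed close to $\bar\gamma$. The quantities $S_t$ and $\|\cdot\|_t$ still include the initial data. Unmarked sums below run over $M\le k<t$.

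Let $\tau$ be the first subsequent update that selects a model outside $\mathcal M$. For the analysis, replace the gain by $K_0$ from time $\tau$ on. We show that $\tau=\infty$ with conditional probability tending to one as $M\to\infty$, uniformly in the initial history.

**Step 2: bounds on the noise.**

All gains are now within $r$ of $K_0$, so every moment of $x_t$ is bounded. Put

$$W_t=\sum w_{k+1}x_k^\top,\qquad\epsilon=1/100,\qquad b_t=M^{1/2}+(\log t)^{2/3}.$$

Burkholder's inequality gives $\mathbb E|W_t|^q\le C_qt^{q/2}$ for $q\ge2$. With probability tending to one, for all $t\ge M$,

$$|x_t|^2+|w_{t+1}|^2\le t^\epsilon,\qquad|W_t|^2\le tb_t.\tag{14}$$

The first bound follows from Markov's inequality with a high moment. The second follows from Doob's inequality, with $q=4$, on dyadic intervals.

We also use the inequality of Chow (1960). For martingale differences $\eta_k$ and an increasing positive sequence $\beta_k$,

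$$\mathbb P\Big\{\exists t:\ \Big|\sum\eta_k\Big|>\beta_t\Big\}\le\sum_{k\ge M}\mathbb E|\eta_k|^2/\beta_k^2 .$$

It shows that each of the following holds for all $t$, with probability tending to one.

- **(M1)** If $\mathbb E|\eta_k|^2\le Ck^{2a-1}$ with $a>0$, then $|\sum\eta_k|\le t^{a+\epsilon}$.
- **(M2)** If $\mathbb E|\eta_k|^2\le C(k^{-1}+M^{1/2}k^{-1.4})$, then $|\sum\eta_k|\le b_t$.

These are applied to finitely many martingales. We work on the event where all the resulting bounds, and (14), hold. In particular, $W_t$ and $\sum w_{k+1}\phi_k^\top$ are bounded by $t^{1/2+\epsilon}$.

By (1),

$$x_{k+1}x_{k+1}^\top=L_{K_k}x_kx_k^\top L_{K_k}^\top+I+\eta_k,\tag{15}$$

where $\eta_k$ is a martingale difference with bounded moments. Sum (15) and invert the Lyapunov operator of $L_K$. Simultaneously for all $|K-K_0|\le r$,

$$\sum x_kx_k^\top=(t-M)\Sigma_K+O\Big(t^{1/2+\epsilon}+\sum|K_k-K||x_k|^2\Big).\tag{16}$$

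Taking $K=K_0$, with $r$ small, we find

$$X_t:=MI+\sum x_kx_k^\top\qquad\text{satisfies}\qquad\tfrac t2I\preceq X_t\preceq CtI .$$

For $s,s'$ in the parameter ball and $|K''-K_0|\le r$, formula (4) gives

$$(\theta(s)-\theta(s'))\Phi_{K''}=(z-z')N-G(K-K')+O(r|s-s'|).$$

The linear part is injective. For CB this is because $G$ has rank $m$, and for BOB we also use $\operatorname{rank}N=n>m$. The states at pulses $1,\dots,n$, together with those from time $M$ on, have Gram matrix $X_t+O(1)$. Hence, for small $r$,

$$\|\theta(s)-\theta(s')\|_t^2\ge ct|s-s'|^2.\tag{17}$$

**Step 3: the gain stays close to its running average.**

Define

$$\bar K_t=\Big(MK_0+\sum K_kx_kx_k^\top\Big)X_t^{-1},\qquad D_t=K_t-\bar K_t,\qquad\bar\theta_t=\theta(\bar K_t,0).$$

Then

$$\sum(K_k-\bar K_t)x_kx_k^\top=M(\bar K_t-K_0),\qquad\bar K_{t+1}-\bar K_t=D_tx_tx_t^\top X_{t+1}^{-1}.\tag{18}$$

For $t<\tau$, write $\theta_t=\theta(K_t,z_t)$, and put $d_t=|D_t|+|z_t|$ and $a_t=|\bar K_t-K_0|$. We prove by induction that

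$$d_t\le t^{-1/2+2\epsilon},\qquad M\le t<\tau.\tag{19}$$

Assume (19) before time $t$. By (14) and (18), for $M\le k<t$,

$$|\bar K_{k+1}-\bar K_k|\le Ck^{-3/2+3\epsilon},\quad|K_k-\bar K_t|\le Ck^{-1/2+3\epsilon},\quad a_t\le CM^{-1/2+3\epsilon}.\tag{20}$$

In particular $\bar\theta_t\in\mathcal M$.

Let $\Psi_t(\theta)=-\frac12\nabla S_t(\theta)$. This is the sum of $(x_{k+1}-\theta\phi_k)\phi_k^\top$ over all the data. By (13), the initial data contribute $O(1+Ma_t)$ to $\Psi_t(\bar\theta_t)$. By (4), the later data contribute

$$\sum w_{k+1}\phi_k^\top-G_{\bar K_t}\sum(K_k-\bar K_t)x_kx_k^\top\Phi_{K_k}^\top .$$

In the second sum, replacing $\Phi_{K_k}$ by $\Phi_{\bar K_t}$ costs $O(t^{7\epsilon})$, by (14) and (20). Then (18) gives

$$\Psi_t(\bar\theta_t)=\sum w_{k+1}\phi_k^\top+O(Ma_t+t^{7\epsilon}).\tag{21}$$

At an update time, (2) and (17) imply $ctd_t^2\le Cd_t|\Psi_t(\bar\theta_t)|+C\log t$. Hence

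$$d_t\le C(t^{-1/2+\epsilon}+Ma_t/t).\tag{22}$$

By the first bound in (20), this also holds between updates, with a larger constant. Inserting it in (18) yields, for $k<t$,

$$a_{k+1}\le(1+CM|x_k|^2/k^2)\,a_k+Ck^{-3/2+\epsilon}|x_k|^2 .$$

Since $\sum|x_k|^2\le Ct$, summation by parts gives

$$\sum M|x_k|^2/k^2\le C,\qquad\sum k^{-3/2+\epsilon}|x_k|^2\le CM^{-1/2+\epsilon}.$$

As $a_M=0$, we get $a_t\le CM^{-1/2+\epsilon}$. By (22), $d_t\le Ct^{-1/2+\epsilon}$. For large $M$ this closes the induction.

It follows that $(K_t,z_t)$ is interior to the parameter ball, and that $|K_t-K_0|\le M^{-1/3}$. The bounds (20) hold for all $t\le\tau$.

**Step 4: an equation for the gain.**

Summation by parts gives

$$Y_t:=\sum w_{k+1}x_k^\top(K_k-\bar K_t)^\top=\sum w_{k+1}x_k^\top D_k^\top-\sum W_{k+1}(\bar K_{k+1}-\bar K_k)^\top.\tag{23}$$

Apply (M1) to the first sum on the right, setting $D_k$ to zero whenever $|D_k|>k^{-1/2+2\epsilon}$. Apply (20) to the second. This gives $Y_t=O(t^{4\epsilon})$ for $t\le\tau$, and so

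$$\sum w_{k+1}\phi_k^\top=W_t\Phi_{\bar K_t}^\top+O(t^{4\epsilon}).$$

In the rest of this step, write $K=\bar K_t$. By (13), (16) and (20), the Gram matrix of all regressors is

$$t\,\Phi_K\Sigma_K\Phi_K^\top+O(M+t^{1/2+4\epsilon}).$$

By (4), $(\theta_t-\bar\theta_t)\Phi_K=z_tN_K-G_KD_t+O(d_t^2)$. Now $\Psi_t(\theta_t)$ equals $\Psi_t(\bar\theta_t)$ minus the product of $\theta_t-\bar\theta_t$ and the Gram matrix. Using (21) and $M\le t$, we obtain

$$\Psi_t(\theta_t)=\big[W_t+t(G_KD_t-z_tN_K)\Sigma_K\big]\Phi_K^\top+O(M^{1/4}t^{0.3}).\tag{24}$$

Next we use the first-order conditions at an update time.

For CB, the gradient of $s\mapsto S_t(\theta(s))$ at the selected point is $O(\log t)$. In this case put $\mathcal H_KY=G_KY$.

For BOB, no direction strictly decreases both $S_t$ and $J^*$. By (6), the $z$-derivative of $J^*$ is positive near $s_0$. So the derivative of $S_t$ vanishes in every direction $(Y,\zeta)$ in which that of $J^*$ vanishes. For given $Y$, this $\zeta$ is a smooth function of the base point. In this case put $\mathcal H_KY=G_KY-\zeta N_K$, with $\zeta$ taken at $(K,0)$. By (6), $\langle N_K\Sigma_K,\mathcal H_KY\rangle=0$.

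In either case, pair (24) with the corresponding tangent vector of $\mathcal M$. Moving its base point from $(K_t,z_t)$ to $(K,0)$ costs $O(t^{4\epsilon})|Y|$. We obtain

$$\langle W_t+tG_KD_t\Sigma_K,\ \mathcal H_KY\rangle=O(M^{1/4}t^{0.3})|Y|\qquad\text{for all }Y .$$

The bilinear form $\langle G_KD\Sigma_K,\mathcal H_KY\rangle=\langle(\mathcal H_KD)\Sigma_K,\mathcal H_KY\rangle$ is positive definite. We may therefore define a linear map $\mathcal A_K$, smooth in $K$, by

$$\langle W-G_K(\mathcal A_KW)\Sigma_K,\ \mathcal H_KY\rangle=0\qquad\text{for all }Y.\tag{25}$$

With $\mathcal A=\mathcal A_{K_0}$, we conclude that

$$D_t=-\frac{\mathcal AW_t}{t}+O\Big(M^{-1/3}\frac{|W_t|}{t}+M^{1/4}t^{-0.7}\Big),\qquad t<\tau.\tag{26}$$

By (14) and (20), this extends from update times to all times.

Equation (26) says that the new design point is the average of the old ones plus a multiple of the average noise. This is the structure of the example of Lai and Wei (1982).

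**Step 5: logarithmic averages.**

Put $\omega_t=b_t+M^{-1/3}\log t$. Let $g_k$ be either $1/k$ or $W_k^{ab}W_k^{cd}/k^2$, where superscripts denote matrix entries. Then $|g_{k+1}-g_k|\le Ck^{-3/2+2\epsilon}$.

Multiply (15) by $g_k$, sum by parts, apply (M2), and invert the Lyapunov operator of $L_{K_0}$. This gives

$$\sum g_kx_kx_k^\top=\Big(\sum g_k\Big)\Sigma+O\Big(b_t+M^{-1/3}\sum|g_k||x_k|^2\Big).\tag{27}$$

When $g_k\ge0$, taking traces and absorbing the last term gives

$$\sum g_k|x_k|^2\le C\Big(b_t+\sum g_k\Big).\tag{28}$$

In particular, $\sum x_kx_k^\top/k=\Sigma\log t+O(\omega_t)$.

The increment of $W_k^{ab}W_k^{cd}/k$ is

$$-\frac{W_k^{ab}W_k^{cd}}{k(k+1)}+\frac{\delta_{ac}\,x_k^bx_k^d}{k+1}$$

plus a martingale difference of variance at most $C/k$. By (14) and (M2),

$$\sum W_k^{ab}W_k^{cd}/k^2=\delta_{ac}\Sigma^{bd}\log t+O(\omega_t).$$

Return to (27), and bound its error by (28) with the weights $|W_k|^2/k^2$. We obtain

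$$\sum\frac{W_k^{ab}W_k^{cd}}{k^2}\,x_kx_k^\top=\mathbb E[\mathbf W^{ab}\mathbf W^{cd}]\,\Sigma\log t+O(\omega_t).\tag{29}$$

Here $\mathbf W=\mathbf Z\Sigma^{1/2}$, and $\mathbf Z$ is an $n\times n$ matrix of independent standard Gaussian entries.

We claim that, for $t\le\tau$,

$$\sum D_kx_kx_k^\top D_k^\top=\mathbb E[(\mathcal A\mathbf W)\Sigma(\mathcal A\mathbf W)^\top]\log t+O(\omega_t),\tag{30}$$

$$Y_t=\mathbb E[\mathbf W(\mathcal A\mathbf W)^\top]\log t+O(\omega_t).\tag{31}$$

For (30), insert (26) and use (29). The first error term in (26) contributes $O(\omega_t)$, again by (29). The second contributes at most $CM^{1/4}\sum k^{-1.2+3\epsilon}=O(M^{1/4})$.

For (31), use (23). Its martingale term is $O(b_t)$ by (M2), after truncating $D_k$ at the bound $C(|W_k|/k+M^{1/4}k^{-0.7})$ supplied by (26). By (18), the other term is

$$-\sum W_{k+1}X_{k+1}^{-1}x_kx_k^\top D_k^\top .$$

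Replacing $W_{k+1}$ by $W_k$ costs $O(1)$. By (16),

$$kX_{k+1}^{-1}=\Sigma^{-1}+O(M^{-1/3}+M/k).$$

The error $M/k$ contributes $O(M^{4\epsilon})$. The remaining errors are treated as in (30), and (29) gives (31).

It remains to compute one constant. By (25), the map

$$\mathcal P:\ Z\mapsto G\,\mathcal A(Z\Sigma^{1/2})\,\Sigma^{1/2}$$

is a projection onto $\mathcal T$. Its kernel is the orthogonal complement of $\mathcal T'=\{(\mathcal H_{K_0}Y)\Sigma^{1/2}\}$. Thus $\mathbb E\langle\mathbf Z,\mathcal P\mathbf Z\rangle=\operatorname{tr}\mathcal P=nm$.

For CB we have $\mathcal T'=\mathcal T$, so $\mathbb E|\mathcal P\mathbf Z|^2=nm$.

For BOB, $\mathcal T'$ is the orthogonal projection of $\mathcal T$ on the hyperplane normal to $N\Sigma^{1/2}$. The two spaces share a subspace of dimension $nm-1$. Their remaining unit vectors $f\in\mathcal T$ and $f'\in\mathcal T'$, orthogonal to that subspace, can be chosen with $\langle f,f'\rangle=\sin\alpha$. Then $\mathcal P$ is the orthogonal projection on the shared subspace plus the map $Z\mapsto f\langle f',Z\rangle/\sin\alpha$. So $\mathbb E|\mathcal P\mathbf Z|^2=nm+\cot^2\alpha$.

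In both cases,

$$2\,\mathbb E\langle\mathbf Z,\mathcal P\mathbf Z\rangle-\mathbb E|\mathcal P\mathbf Z|^2=\kappa.\tag{32}$$

**Step 6: the ball $\mathcal B$ is never selected again.**

Let $t\le\tau$. Let $\lambda_t(\theta)$ be the contribution to $S_t(\theta^\circ)-S_t(\theta)$ of the data from time $M$ on. By (4),

$$\lambda_t(\bar\theta_t)=2\langle G_{\bar K_t},Y_t\rangle-\sum|G_{\bar K_t}(K_k-\bar K_t)x_k|^2 .$$

For any matrix $G'$, the gain $\bar K_t$ minimizes

$$K\mapsto M|G'(K_0-K)|^2+\sum|G'(K_k-K)x_k|^2 .$$

The minimum is zero at time $M$, and grows by at most $|G'D_kx_k|^2$ at step $k$. Therefore

$$\sum|G'(K_k-\bar K_t)x_k|^2\le\sum|G'D_kx_k|^2 .$$

Since $G_{\bar K_t}=G+O(M^{-1/3})$, formulas (30)–(32) give

$$\lambda_t(\bar\theta_t)\ge\kappa\log t-C\omega_t.\tag{33}$$

Now let $\theta\in\mathcal B$, and write $\theta-\theta^\circ=[F-G'\bar K_t\ \ G']$, so that $|G'|\le r$. By the orthogonality in (18),

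$$\sum|(\theta-\theta^\circ)\phi_k|^2+M|(\theta-\theta^\circ)\Phi_{K_0}|^2\ge\operatorname{tr}FX_tF^\top .$$

Hence

$$\lambda_t(\theta)\le2\langle F,W_t\rangle-\operatorname{tr}FX_tF^\top+2r|Y_t|+C_0r^2M .$$

The first two terms together are at most $2|W_t|^2/t\le2b_t$. With (31), this gives

$$\lambda_t(\theta)\le C_0r\log t+C_0r^2M+C\omega_t,\tag{34}$$

where $C_0$ does not depend on $r$ or $\ell$.

On the initial data, $\theta$ fits worse than $\theta_0$ by at least $c_0M$, by (12). On the same data, $\bar\theta_t$ fits worse than $\theta_0$ by at most $C(1+Ma_t^2)=O(\omega_t)$, by (13) and (20). Combining these facts with (33) and (34),

$$S_t(\theta)-S_t(\bar\theta_t)\ge(c_0-C_0r^2)M+(\kappa-C_0r)\log t-C\omega_t .$$

For $r$ small and then $M$ large, we conclude that

$$S_t(\theta)-S_t(\bar\theta_t)\ge\tfrac12c_0M+\kappa'\log t\qquad\text{for all }\theta\in\mathcal B,\ M\le t\le\tau.\tag{35}$$

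For BOB, the right side of (35) exceeds $\mu_t$. So no point of $\mathcal B$ belongs to $U_t$ or minimizes $S_t$ on $\Theta_r$.

For CB, we have $J^*_{\bar\theta_t}-J^*_\theta\le J(K_0)-J^\circ+o(1)$ as $r\to0$. For small $r$, the right side of (35) therefore exceeds $\mu_t(J^*_{\bar\theta_t}-J^*_\theta)$. So $\bar\theta_t$ is strictly preferred to every point of $\mathcal B$.

In both cases $\tau=\infty$, and the modified process coincides with the actual one. The shifted clock runs ahead of the original, so (35) proves i).

By (19) and (20), $K_t$ converges to a gain $K_\infty$ within $r$ of $K_0$. Formula (16) with $K=K_\infty$ gives $t^{-1}\sum x_kx_k^\top\to\Sigma_{K_\infty}$. Hence

$$\mathcal J_T\to\operatorname{tr}\big[(Q+K_\infty^\top RK_\infty)\Sigma_{K_\infty}\big]=J(K_\infty),$$

which proves ii). □
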